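# Robust Offline Policy Learning from Many Small Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimax regret policy learning over mixtures of $k$ data sources when each source supplies only $m$ observations. We ask how far more sources can substitute for larger sources, and which sets of mixture weights make the substitution most effective. For capped weights and for $\chi^2$ balls, we determine the minimax excess regret up to universal constants. As $k\to\infty$, it levels off at order $1/m$, whereas minimizing the empirical worst-case regret incurs at least order $1/\sqrt m$. We then show that enlarging the weight set can make learning easier: an explicit divergence ball containing the $\chi^2$ ball has a floor of order $1/m^2$. No permutation-invariant set of nonvanishing radius does better, and any such set that improves on $1/m$ must have unbounded skewness. One estimator attains all of these rates.

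## 1 INTRODUCTION

Data for policy learning often come from many sites, such as clinics or schools, that serve different populations. Carranza and Athey (2025) proposed to learn a policy whose regret is small under every mixture of the sites with weights in a given set $\Lambda$. They bound its excess worst-case regret by a term of order $\sqrt{\mathfrak s\log|\Lambda_\epsilon|/n}$ times the complexity of the policy class. Here $n$ is the total sample size, $\mathfrak s$ is the skewness of $\Lambda$, and $\Lambda_\epsilon$ is a cover of $\Lambda$.

Their analysis fixes the sources and lets each one grow. A study can also grow by recruiting more small sites, and then the bound does not improve. With $k$ sites of size $m$, the usual weight sets have $\log|\Lambda_\epsilon|\gtrsim k$, so the bound stays above order $1/\sqrt m$. This raises the question: *if sources are plentiful, how small can each one be, and how does the answer depend on the mixtures we protect against?*

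In this work, we answer the question for weight sets that treat the sources symmetrically. The table gives the excess regret as $k\to\infty$ for sets of fixed radius, and the source size needed to reach accuracy $\epsilon$.

| Weight set and learner | Excess regret | Source size |
|---|---|---|
| Capped set or $\chi^2$ ball, empirical minimax regret | $\Omega(m^{-1/2})$ | $\Omega(\epsilon^{-2})$ |
| Any set of bounded skewness, best learner | $\Theta(m^{-1})$ | $\Theta(\epsilon^{-1})$ |
| The larger ball of Section 6.3, best learner | $\Theta(m^{-2})$ | $\Theta(\epsilon^{-1/2})$ |
| Any set, any learner | $\Omega(m^{-2})$ | $\Omega(\epsilon^{-1/2})$ |

The last three rows follow from finite-sample theorems. For capped sets, for $\chi^2$ balls, and for the best enlargement of a capped set, these theorems are sharp jointly in $k$, $m$, the radius and the size of the policy class.

## 2 RELATED WORK

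*Minimax Regret Across Sources.* Kitagawa and Tetenov (2018) and Athey and Wager (2021) give regret bounds for one source. Skewness was introduced by Mohri et al. (2019), and Agarwal and Zhang (2022) studied minimax regret under distribution shift. Mo et al. (2024) analyze empirical minimax regret with many groups. Duchi and Namkoong (2021) show how the choice of divergence affects rates when the adversary reweights observed losses. Our adversary reweights source means, which are observed only through noise.

*Populations of Parameters.* Tian et al. (2017) and Vinayak et al. (2019) estimate a distribution of binomial parameters in Wasserstein distance, at rates $1/m$ and $1/\sqrt{m\log k}$. Recent work treats distributions of means (*Replication Counts*, 2027) and smooth populations (Lee and Kennedy, 2026). This is the closest literature, and those two scales originate there. For weights capped at $S/k$, a Wasserstein bound controls one policy comparison with a loss of a factor $S$. We show that the correct factor is $\log S$, uniformly over a policy class, and that faster scales exist. Lower bounds for estimating a population also do not imply lower bounds for choosing a policy.

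*Nonsmooth Functionals.* Approximation paired with moment-matching priors goes back to Lepski et al. (1999) and Cai and Low (2011). Koch et al. (2026) apply it to the optimal policy value under weak signals. We borrow the idea of fitting one parameter vector for many functionals from Han et al. (2018). We also use Chebyshev extrapolation as in Wu and Yang (2019), the Poisson product estimator (Beskos et al., 2006), and the risk measure representations of Rockafellar and Uryasev (2000), Kusuoka (2001) and Ben-Tal et al. (2013).

## 3 PRELIMINARIES

### 3.1 Setting

Each source $s\in[k]$ has its own distribution of a context $X$ and potential outcomes $Y(a)$, for finitely many actions $a$. It logs $m$ independent triples $(X,A,Y(A))$, independently of the other sources. We write $n=km$ and $\bar n=(1/k,\dots,1/k)$. The value of a policy at source $s$ is $Q_s(\pi)=\mathbb E_s[Y(\pi(X))]$.

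A *weight set* $\Lambda$ is a nonempty compact subset of the simplex in $\mathbb R^k$. It is *exchangeable* if it is invariant under permutations of the sources. The symbols $c,C,\lesssim,\asymp$ involve only universal constants.

### 3.2 Data Assumptions

**Assumption 1.** Given the context, the action is drawn from a known propensity $e_s(\cdot\mid X)$, independently of the potential outcomes. For some $\eta>0$, we have $|Y(a)|\le\eta\le e_s(a\mid x)$ for all $s,a,x$.

These are the usual unconfoundedness, boundedness and overlap conditions, with outcomes rescaled. Nothing links the distributions of different sources.

### 3.3 Objective

Let $\theta(\pi',\pi)=(Q_s(\pi')-Q_s(\pi))_{s\in[k]}$ and $h(\theta)=\max_{\lambda\in\Lambda}\langle\lambda,\theta\rangle$. The worst-case mixture regret relative to a policy class $\Pi$ is
$$R(\pi)=\max_{\pi'\in\Pi}h(\theta(\pi',\pi))\in[0,1].$$

**Definition 1 (Minimax Excess Regret).** For an integer $2\le d\le k$,
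$$\mathcal E(\Lambda)=\sup_{|\Pi|\le2^d}\ \inf_{\hat\pi}\ \sup\ \mathbb E\Big[R(\hat\pi)-\min_{\pi\in\Pi}R(\pi)\Big].$$
The infimum is over possibly randomized learners with output in $\Pi$. The inner supremum is over sources satisfying Assumption 1.

*Remark.* Our upper bounds use only that $\Pi$ has at most $2^d$ action patterns on any $2n$ contexts. With approximate minimizers, they therefore cover countable classes of VC dimension $v$, with $d=O(v\log n)$.

## 4 APPROACH

### 4.1 Hinge Transform

For exchangeable $\Lambda$, the value $h(\theta)$ depends only on the histogram of $\theta$. We encode the histogram by
$$H_\theta(t)=\frac1k\sum_s(\theta_s-t)_+$$
and estimate the low frequencies of this function. Set
$$L=\min\{m,\log(e+k/d)\},\qquad b=\frac{\sqrt{mL}}{32},\qquad u=\sqrt{\frac{8L}m}.$$
Informally, $L$ is the number of local moments of the histogram that the data reveal.

Define $\|H\|_b=\sup_K|\int KH|$. The supremum is over real $K$ with $\int|K|\le1$, $\int|tK(t)|\,dt<\infty$, and Fourier transform supported in $[-b,b]$.

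### 4.2 Estimators

Fix a pair $(\pi',\pi)$. Each observation gives a score
$$Z=\big(\mathbf 1\{A=\pi'(X)\}-\mathbf 1\{A=\pi(X)\}\big)\,Y(A)/e_s(A\mid X).$$
The scores $Z^s_1,\dots,Z^s_m$ lie in $[-1,1]$ and have mean $\theta_s$. Let $\hat\theta_s$ be their average.

Put $\bar m=m/16$. Draw independent $N_s^\circ\sim\mathrm{Poisson}(\bar m)$, shared by all pairs, and let $N_s=\min\{N_s^\circ,m\}$. Define
$$U_s=\frac1{\bar m}\sum_{j\le N_s}Z_j^s,\qquad \psi_s(\omega)=\prod_{j\le N_s}\Big(1+\frac{i\omega Z_j^s}{\bar m}\Big)-e^{i\omega U_s},$$
$$\hat H_s(t)=(U_s-t)_+-\frac1{2\pi}\int_{-b}^b\frac{\psi_s(\omega)e^{-i\omega t}}{\omega^2}\,d\omega,\qquad \hat H=\frac1k\sum_s\hat H_s.$$
Without the truncation at $m$, the product has mean $e^{i\omega\theta_s}$ for every score distribution. The integral then removes all bias at frequencies below $b$.

## 5 ALGORITHM

**Algorithm 1 (Histogram-Corrected Minimax Regret).**

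1. For each pair $(\pi',\pi)$, let $\tilde\theta(\pi',\pi)$ minimize, over $\vartheta\in[-1,1]^k$,
$$J(\vartheta)=\sqrt{m/d}\,\big\|(|\hat\theta-\vartheta|-u)_+\big\|_2+\sqrt m\,e^{L/4}\,\|\hat H-H_\vartheta\|_b.$$
2. Return $\hat\pi\in\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}h(\tilde\theta(\pi',\pi))$.

Absolute values and positive parts act coordinatewise. Step 1 does not depend on $\Lambda$. Using $\hat\theta$ in place of $\tilde\theta$ gives the empirical objective of Carranza and Athey (2025), with inverse propensity scores.

## 6 REGRET BOUNDS

### 6.1 Skewness and Radii

**Definition 2.** The *skewness*, *entropy radius* and *total variation radius* of $\Lambda$ are
$$\mathfrak s=\max_{\lambda\in\Lambda}k\|\lambda\|_2^2,\qquad D=\max_{\lambda\in\Lambda}\mathrm{KL}(\lambda\|\bar n),\qquad r=\max_{\lambda\in\Lambda}\tfrac12\|\lambda-\bar n\|_1.$$

Jensen's inequality gives $D\le\log\mathfrak s$. The function $h$ is convex and increasing. It is $1$-Lipschitz in $\ell_\infty$ and $\sqrt{\mathfrak s/k}$-Lipschitz in $\ell_2$.

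The standard weight sets are the capped (CVaR) set, the $\chi^2$ ball and the KL ball:
$$\mathcal C_S=\{\lambda:\|\lambda\|_\infty\le S/k\}\ \subseteq\ \mathcal B_S=\{\lambda:k\|\lambda\|_2^2\le S\}\ \subseteq\ \mathcal K_S=\{\lambda:\mathrm{KL}(\lambda\|\bar n)\le\log S\}.$$
Below, $S_1$ is a universal constant. We have not optimized it, and $10^6$ suffices.

### 6.2 Standard Weight Sets

**Theorem 1 (Exchangeable Regret Bound).** *For every exchangeable $\Lambda$, Algorithm 1 gives*
$$\mathcal E(\Lambda)\lesssim\sqrt{\frac{d\,\mathfrak s}n}+\frac{1+D}{\sqrt{mL}}.$$

**Theorem 2 (Minimax Rate).** *Let $S_1\le S\le k$. For every exchangeable $\Lambda$ with $\mathcal C_S\subseteq\Lambda\subseteq\mathcal B_S$,*
$$\mathcal E(\Lambda)\asymp\min\Big\{1,\ \sqrt{\frac{d\,\mathfrak s}n}+\frac{\log S}{\sqrt{mL}}\Big\}.$$
*The same formula holds for $\Lambda=\mathcal K_S$ when $d\le m$.*

The first term depends on the total data. The second is the price of small sources. It decreases as sources are added until $k\approx de^m$, and then stays at $(\log S)/m$.

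### 6.3 Enlarged Weight Sets

Let
$$F(x)=c_0\Big(\frac{\sinh\sqrt x}{\sqrt x}\Big)^6,\qquad\text{with $c_0$ chosen so that }\int_{-\infty}^0F=1.$$
This function is entire and nonnegative on $\mathbb R$. Let $\Phi''=F$, with $\Phi(0)=0$ and $\Phi'(0)=1$, and let $f$ be the convex conjugate of $\Phi$. Then $f\ge f(1)=0$, and $f(v)\asymp v\log^2v$ for large $v$. For $\rho>0$, define
$$\mathcal F_\rho=\Big\{\lambda:\frac1k\sum_sf(k\lambda_s)\le\rho\Big\}.$$

**Theorem 3 (Optimal Enlargement).**

*(a) We have $\mathcal B_S\subseteq\mathcal F_\rho$ for $\rho=C\log^2(e+S)$. For $\Lambda=\mathcal F_\rho$, and for $\Lambda=\mathcal F_\rho\cap\mathcal C_{\bar S}$ with $\bar S\ge e^{L/4}$, Algorithm 1 gives, for every $\rho>0$,*
$$\mathcal E(\Lambda)\lesssim\sqrt{\frac{d\,\mathfrak s}n}+\frac{1+\rho}{\sqrt{mL^3}}.$$

*(b) For $S_1\le S\le k$, with the infimum over all weight sets, exchangeable or not,*
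$$\inf_{\Lambda\supseteq\mathcal C_S}\mathcal E(\Lambda)\asymp\min\Big\{1,\ \sqrt{\frac{dS}n}+\frac{\log^2S}{\sqrt{mL^3}}\Big\}.$$

Since $f$ is superlinear, $\mathfrak s(\mathcal F_\rho)/k\to0$ as $k\to\infty$. Thus one fixed divergence has a floor of order at most $1/m^2$. By part (b), the best enlargement squares the floor $(\log S)/m$. Enlarging $\Lambda$ also raises the benchmark $\min_\pi R(\pi)$, so the theorem says that a more demanding objective can be learned more accurately.

### 6.4 Arbitrary Exchangeable Sets

**Theorem 4 (Universal Lower Bound).** *If $d\le\sqrt k$, every exchangeable $\Lambda$ satisfies*
$$\mathcal E(\Lambda)\gtrsim\frac{r^2}{\sqrt{mL^3}}+\frac{r^6}{\mathfrak s\sqrt{mL}}.$$

For sets with $r$ bounded away from zero, this has three consequences.

- Consistency is impossible with bounded $m$, and the exponent $2$ is the best available.
- With Theorem 1, every set of bounded skewness has rate exactly $1/\sqrt{mL}$. In particular, the first claim of Theorem 2 extends to all $2\le S\le k$ when $d\le\sqrt k$.
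- Any faster rate requires unbounded skewness.

### 6.5 Proof Sketch

Apart from an error that is small in $\ell_2$, the vector $\tilde\theta$ is within $2u$ of $\theta$ in every coordinate, and their hinge transforms nearly agree below frequency $b$ (Appendix B). These two facts determine the average of the top $j$ coordinates to within order $\log(ek/j)/b$. Averaging over $j$ gives Theorem 1.

For $\mathcal F_\rho$, duality expresses $h$ through averages of $\Phi((\theta_s-t)/\sigma)$. Because $\Phi$ is entire of order $1/2$, frequencies of size $1/L$ reproduce it on an interval of length $L^2$. We can therefore use scales $\sigma$ down to $1/(bL)$, which gains a factor $L$ (Appendix C).

The lower bounds hide moment-matched effects in a policy that is never worth choosing. That policy acts as a comparator and decides which of two other policies is best (Appendix D).

## 7 EXAMPLE

Empirical minimax regret misses these rates. Fix $S\ge4$, let $\mathcal C_4\subseteq\Lambda\subseteq\mathcal B_S$, and let $4\mid k$. Take one context, propensity $1/2$, and $Y(1)=-Y(0)=W/2$. At half of the sources, $W$ is a sign with mean $1/2$. At the others, $W=-(1/2+\epsilon)$ is constant.

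Treating has regret $1/2+\epsilon$, and not treating has regret $1/2$. The score is $W$, as is the doubly robust score with the true nuisance functions.

Now let $k\to\infty$. The empirical regret of not treating is at least the average of the upper half of the noisy sample means. Its limit is at least $1/2+c/\sqrt m$. By Hoeffding's inequality and the $\ell_2$ Lipschitz bound, the empirical regret of treating is asymptotically at most $1/2+\epsilon+\sqrt S e^{-m/4}$. With $\epsilon=c/(2\sqrt m)$ and $m$ large, the empirical rule treats and loses $\epsilon$.

## 8 CONCLUSION

More sources can substitute for larger sources, down to a floor set by the mixture weights. The floor has order $1/m$ under bounded skewness and order $1/m^2$ for the best exchangeable sets. The choice of divergence thus changes the power of $1/\epsilon$ in the number of observations needed at each site.

## A AUXILIARY RESULTS

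We use two standard inequalities (Boucheron et al., 2013).

- *Massart's lemma.* For independent fair signs $\varepsilon$ and fixed vectors $v^1,\dots,v^I$, we have $\mathbb E\max_i|\langle\varepsilon,v^i\rangle|\le\sqrt{2\log(2I)}\max_i\|v^i\|_2$.
- *Convex Poincaré inequality.* A convex function of independent $[0,1]$-valued variables that is $\ell$-Lipschitz in $\ell_2$ has variance at most $\ell^2$.

**Lemma 1.** *Let each of $I$ random vectors $v^i\in\mathbb R^k$ have independent coordinates with $\mathbb P(|v^i_s|>x)\le2e^{-mx^2/8}$. For $z\ge0$,*
$$\mathbb E\max_i\|(|v^i|-z)_+\|_2^2\le\frac{16}m\big(\log I+2ke^{-mz^2/8}\big).$$

*Proof.* Integrating the tail gives $\mathbb E\exp(m(|v_s^i|-z)_+^2/16)\le1+2e^{-mz^2/8}$. Multiply over $s$, sum over $i$, and apply Jensen's inequality. ∎

**Lemma 2 (Jackson Kernel).** *For an integer $p\ge2$, let $V_p$ have density proportional to $(\sin x/x)^{2p}$. Its characteristic function is supported in $[-2p,2p]$, and*
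$$\mathbb P(|V_p|>y)\le\frac{y\,(0.7y^2)^{-p}}{2p-1},\qquad \mathbb P(|V_p|>2)\le e^{-p},\qquad \mathbb E(V_p-2)_+\le e^{-p}.$$

*Proof.* The Fourier transform is a multiple of a $2p$-fold convolution of $\mathbf 1_{[-1,1]}$. The normalizing constant is at least $2(\sin1)^{2p}\ge2\cdot0.7^p$. Integrate the bound $|x|^{-2p}$ and use $2.8>e$. ∎

**Lemma 3 (Extrapolation).** *For $a,B>0$ and an integer $j\ge0$, there is a signed measure $\upsilon$ on $[-B,0]$ with total variation norm $\|\upsilon\|\le e^{2j\sqrt{a/B}}$ such that $\int P\,d\upsilon=P(a)$ for all polynomials $P$ of degree at most $j$.*

*Proof.* The extremal property of Chebyshev polynomials gives $|P(a)|\le\cosh(2j\operatorname{arsinh}\sqrt{a/B})\sup_{[-B,0]}|P|$. Apply the Hahn–Banach and Riesz theorems. ∎

## B BOUNDING THE ESTIMATION ERROR

Since $d\le k$, we have $\sqrt{d/k}\le2e^{-L/2}$. Also, either $L=m$ or $ke^{-L}\le d$. Unlabeled maxima in this section are over policy pairs.

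**Proposition 1.** *The variable $\Xi=\max J(\theta(\pi',\pi))$ satisfies $\mathbb E\,\Xi\le C$.*

*Proof.* **Bounding the coordinate errors.** If $L=m$, then $u>2$ and the first term of $J(\theta)$ vanishes. Otherwise, use convexity to replace $\theta$ by an independent copy of $\hat\theta$, and insert a fair sign for each observation. Given both samples, at most $4^d$ score arrays occur. Hoeffding's inequality and Lemma 1 with $z=u$ give
$$\mathbb E\max\|(|\hat\theta-\theta|-u)_+\|_2\lesssim\sqrt{(d+ke^{-L})/m}\lesssim\sqrt{d/m}.$$

**Bounding the bias.** The inequality $|(1+ix)e^{-ix}-1|\le x^2/2$ implies
$$|\psi_s(\omega)|\le\frac{N_s\omega^2}{2\bar m^2}\exp\Big(\frac{N_s\omega^2}{2\bar m^2}\Big).\tag{1}$$
Extend each sample to an infinite independent sequence. Mark with $\circ$ the quantities computed using $N_s^\circ$. Then $\mathbb EU_s^\circ=\theta_s$ and $\mathbb E\psi_s^\circ(\omega)=e^{i\omega\theta_s}-\mathbb Ee^{i\omega U_s^\circ}$. The latter is bounded, and is $O(\omega^2)$ near zero.

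The identities $x_+=(x+|x|)/2$ and $\pi|x|=\int_{\mathbb R}(1-\cos\omega x)\omega^{-2}d\omega$ now give
$$\mathbb E\hat H_s^\circ(t)-(\theta_s-t)_+=\frac1{2\pi}\int_{|\omega|>b}\frac{\mathbb E\psi_s^\circ(\omega)\,e^{-i\omega t}}{\omega^2}\,d\omega.$$
By Fubini's theorem, the right side has $\|\cdot\|_b$ equal to zero.

Since $b\le\bar m$, (1) gives $\|\hat H_s-\hat H_s^\circ\|_\infty\le2\bar m^{-1}e^{N_s^\circ}\mathbf 1\{N_s^\circ>m\}$. Its expectation is at most
$$2\bar m^{-1}e^{-m}\,\mathbb Ee^{2N_s^\circ}=2\bar m^{-1}e^{-m+\bar m(e^2-1)}\le32e^{-m/2}/m.$$
Hence $\|\mathbb E\hat H-H_\theta\|_b\lesssim e^{-L/4}/\sqrt m$ for every pair.

**Bounding the fluctuation.** Let primes denote an independent copy of the data and counts. Symmetrization over sources gives
$$\mathbb E\max\|\hat H-\mathbb E\hat H\|_\infty\le\mathbb E\max\Big\|\frac1k\sum_s\varepsilon_s(\hat H_s-\hat H_s')\Big\|_\infty.$$
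We bound the integral and hinge parts separately.

For $|\omega|\le b$, (1) gives $|\psi_s(\omega)|/\omega^2\le128e^{L/8}/m$. Apply Massart's lemma to the real and imaginary parts at each $\omega$. The integral part contributes at most $Cbm^{-1}e^{L/8}\sqrt{d/k}\lesssim e^{-L/4}/\sqrt m$.

The hinge part is piecewise linear in $t$, with at most $2k$ knots, and is constant beyond them. Massart's lemma over pairs and knots bounds it by
$$Ck^{-1}\sqrt{d+\log k}\ \mathbb E\max\|U-U'\|_2.$$
Here
$$\bar m|U_s-U_s'|\le\Big|\sum_{j\le N_s}(Z_j^s-Z_j'^s)\Big|+|N_s-N_s'|.$$
For the first summand, insert signs and use Lemma 1 with $z=0$. For the second, use $\operatorname{Var}N_s\le\bar m$. This gives $\mathbb E\max\|U-U'\|_2\lesssim\sqrt{k/m}$. The hinge part therefore contributes at most $C\sqrt{(d+\log k)/(km)}\lesssim e^{-L/4}/\sqrt m$. ∎

Call two vectors $\theta,\theta'$ *close* if
$$\|\theta'-\theta\|_\infty\le2u\qquad\text{and}\qquad\|H_{\theta'}-H_\theta\|_b\le6\,\Xi\,e^{-L/4}/\sqrt m.\tag{2}$$

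**Corollary 1.** *Suppose $|h(\theta')-h(\theta)|\le(1+\Xi)\beta$ for all close vectors, with $\beta$ deterministic. Then Algorithm 1 has expected excess regret at most $C(\sqrt{d\mathfrak s/n}+\beta)$.*

*Proof.* We have $J(\tilde\theta)\le J(\theta)\le\Xi$. Clip each $\tilde\theta_s$ to $[\theta_s-2u,\theta_s+2u]$ to obtain $\theta'$. Then $\|\tilde\theta-\theta'\|_2\le2\Xi\sqrt{d/m}$, so
$$|h(\tilde\theta)-h(\theta')|\le2\Xi\sqrt{d\mathfrak s/n},\qquad\|H_{\tilde\theta}-H_{\theta'}\|_\infty\le2\Xi\sqrt{d/n}.$$
Together with $\|H_{\tilde\theta}-H_\theta\|_b\le2\Xi e^{-L/4}/\sqrt m$, this proves (2). The excess regret is at most $2\max|h(\tilde\theta)-h(\theta)|$, and Proposition 1 completes the proof. ∎

## C BOUNDING MIXTURE REGRET

### C.1 Proof of Theorem 1

Let $T_j(\theta)=\min_t\{t+(k/j)H_\theta(t)\}$, which is the average of the $j$ largest coordinates. Put $\ell_j=\log(ek/j)$. We claim that close vectors satisfy
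$$|T_j(\theta')-T_j(\theta)|\lesssim(1+\Xi)\,\ell_j/\sqrt{mL}.\tag{3}$$
If $\ell_j>L/8$, the bound $2u$ suffices.

Otherwise, put $p=\lceil\ell_j\rceil+1$ and $V=2pV_p/b$. Jensen's inequality and Lemma 2 give
$$H_\theta(t)\le\mathbb EH_\theta(t+V)\le H_\theta(t-4p/b)+2pe^{-p}/b.$$
Therefore
$$T_j(\theta)\le\min_t\{t+(k/j)\,\mathbb EH_\theta(t+V)\}\le T_j(\theta)+6p/b.$$
The density of $t+V$ is admissible in $\|\cdot\|_b$, and $k/j\le e^{L/8}$. Replacing $\theta$ by $\theta'$ thus changes the middle expression by at most $6\Xi e^{-L/8}/\sqrt m$. This proves (3).

The decreasing rearrangement of $\lambda$ is a convex combination $\sum_j\alpha_j(\lambda)\operatorname{Unif}[j]$. By exchangeability,
$$h(\theta)=\max_{\lambda\in\Lambda}\sum_j\alpha_j(\lambda)T_j(\theta).\tag{4}$$
Since $\ell_j$ decreases, the variational formula for KL divergence gives
$$\sum_j\alpha_j\ell_j\le\sum_j\lambda_{(j)}\ell_j\le2D+2\log\Big(\frac1k\sum_j\sqrt{ek/j}\Big)\le2D+3.$$
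Combine this with (3), (4) and Corollary 1. ∎

### C.2 Approximating the Divergence

The Taylor coefficients of $F$ are positive. We have $F(x)\le c_0e^{6\sqrt x}$ for $x\ge0$, and $F(x)\le c_0|x|^{-3}$ for $x<0$. Thus $\Phi'(-\infty)=0$ and $f(0)=-\Phi(-\infty)<\infty$.

For large $x$, positivity of the coefficients gives $\Phi(x)\le x\Phi'(x)/2$. Also $\log\Phi'(x)\sim6\sqrt x$. Since $f(\Phi'(x))=x\Phi'(x)-\Phi(x)$, we obtain $f(v)\asymp v\log^2v$ for large $v$.

For $\lambda\in\mathcal B_S$, concavity of $\log^2(e+\cdot)$ now gives
$$\frac1k\sum_sf(k\lambda_s)\lesssim1+\sum_s\lambda_s\log^2(e+k\lambda_s)\lesssim\log^2(e+S).$$
This is the inclusion in Theorem 3(a).

**Lemma 4.** *For each integer $p\ge1$, there is a real function $G$ with $\int|xG|<\infty$ and Fourier transform supported in $[-80/p,80/p]$, such that*
$$\int|G|\le Ce^{13p},\qquad\int_{-\infty}^{p^2}|F-G|\le Cp^{-4},\qquad0\le G\le F\ \text{ on }[0,\infty).$$

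*Proof.* Let $P$ be the Taylor polynomial of $F$ of degree $20p$. Set
$$\chi(x)=\mathbb P\big(|x-p^2V_{20p}/2|\le2p^2\big),\qquad G=P\chi.$$
The last property follows from positivity of the coefficients.

For $y=|x|/p^2\ge4$, we have $|P(x)|\le y^{20p}F(p^2)$ and $\chi(x)\le\mathbb P(|V_{20p}|\ge y)$. Lemma 2 gives $|G(x)|\le Ce^{6p}y(0.7y)^{-20p}$. Thus $\int|xG|<\infty$, and this region contributes at most $Cp^2e^{-14p}$ to $\int|G|$. The transform of $G$ is a combination of derivatives of the transform of $\chi$, so it has the stated support.

For $|x|\le4p^2$, we have
$$|G|\le Ce^{12p},\qquad|F-P|\le4^{-20p}F(16p^2)\le Ce^{-3p},\qquad|F-G|\le|F-P|+F(1-\chi).$$
Finally, $F(1-\chi)\le Ce^{-14p}$ on $[-p^2,p^2]$, and $\int_{-\infty}^{-p^2}F\le Cp^{-4}$. Summing over the regions proves both integral bounds. ∎

### C.3 Proof of the Upper Bounds in Theorem 3

**Dual representation.** Allow $\bar S=\infty$, and put $\bar\Phi(x)=\sup_{0\le v\le\bar S}\{vx-f(v)\}$. Then $\bar\Phi'=\min\{\Phi',\bar S\}$. Since $\bar n$ is strictly feasible, Lagrange duality gives
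$$h(\theta)=\inf_{t\in\mathbb R,\ \sigma>0}\Big\{t+\sigma\rho+\frac\sigma k\sum_s\bar\Phi\Big(\frac{\theta_s-t}\sigma\Big)\Big\}.\tag{5}$$

Let $\theta,\theta'$ be close. We may assume that $L$ exceeds a large constant, since otherwise $|h(\theta')-h(\theta)|\le2u$ suffices. Take $G$ from Lemma 4 with $p=\lfloor L/104\rfloor$. Then $\int|G|\le Ce^{L/8}\le\bar S$ and $\Phi'(p^2)\le\bar S$.

Set $\Psi(x)=\int G(y)(x-y)_+dy$ and $\Upsilon=\bar\Phi-\Psi$. For $x>p^2$, Lemma 4 gives $-Cp^{-4}\le\Psi'(x)\le\bar\Phi'(x)+Cp^{-4}$. Hence, for all $x$,
$$|\Upsilon'(x)|\le Cp^{-4}+\bar\Phi'(x)\mathbf 1\{x>p^2\}.\tag{6}$$

**Absorbing the remainder.** Fix $t$ and $\sigma$, and put
$$\sigma_0=\max\{8u/p^2,\ 80/(pb)\}\asymp1/\sqrt{mL^3},\qquad\sigma'=\sigma+\sigma_0.$$
Write $x_s=(\theta_s-t)/\sigma'$ and $x_s'=(\theta_s'-t)/\sigma'$. Then $|x_s'-x_s|\le\delta:=2u/\sigma'\le p^2/4$. We claim that
$$\sigma'\big[\bar\Phi(x_s)+\Upsilon(x_s')-\Upsilon(x_s)\big]\le\sigma\bar\Phi\Big(\frac{\theta_s-t}\sigma\Big)+Cup^{-4}.\tag{7}$$
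The first term on the right is at least $\sigma'x_sv-\sigma f(v)$ for every $v\in[0,\bar S]$.

If $x_s\le p^2/2$, take $v=\bar\Phi'(x_s)$. Then (7) follows from (6) and $f\ge0$.

If $x_s>p^2/2$, then (6) and convexity bound the bracket by $\bar\Phi(x_s+\delta)+C\delta p^{-4}$. Take $v=\bar\Phi'(x_s+\delta)\ge\Phi'(p^2/2)$. Then
$$f(v)\ge vp^2/2-\Phi(p^2/2)\ge vp^2/4,$$
so $\sigma_0f(v)\ge2uv$. Consequently,
$$\sigma'\bar\Phi(x_s+\delta)=\sigma'x_sv+2uv-\sigma'f(v)\le\sigma'x_sv-\sigma f(v),$$
which proves (7).

**Combining results.** Since $\sigma'\ge80/(pb)$, the kernel $G((\cdot-t)/\sigma')/\sigma'$ has spectrum in $[-b,b]$. By (2),
$$\frac{\sigma'}k\sum_s\big[\Psi(x_s')-\Psi(x_s)\big]=\int G(y)\,(H_{\theta'}-H_\theta)(t+\sigma'y)\,dy\lesssim\frac{\Xi\,e^{-L/8}}{\sqrt m}.$$
Use $(t,\sigma')$ in (5) for $\theta'$, apply (7), and take the infimum over $(t,\sigma)$. This gives
$$h(\theta')-h(\theta)\lesssim(1+\rho+\Xi)/\sqrt{mL^3}.$$
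Closeness is symmetric, so Corollary 1 proves part (a).

For part (b), first suppose $\log S\le L/4$. Take $\rho=C\log^2(e+S)$ and $\bar S=e^{L/4}$. The resulting set contains $\mathcal C_S$, and $\sqrt{d\mathfrak s/n}\le2e^{-3L/8}/\sqrt m$ is absorbed by the second term. If $\log S>L/4$, apply Theorem 1 to $\mathcal C_S$. ∎

## D LOWER BOUNDS

### D.1 Preliminaries

All constructions use two actions with propensity $1/2$. At each source, the context is uniform on a finite set, and $Y(1)=-Y(0)=W/2$ for a sign $W$ with conditional mean $\tau_s(x)$. The data reveal $(X,W)$. Up to a constant, $Q_s(\pi)=\mathbb E[\tau_s(X)\pi(X)]$.

**Lemma 5.** *Every weight set satisfies $\mathcal E(\Lambda)\gtrsim\sqrt{\min\{d,m\}\,\mathfrak s/n}$. If $\Lambda\supseteq\mathcal C_S$ with $1\le S\le k$, then $\mathcal E(\Lambda)\gtrsim\min\{1,\sqrt{dS/n}\}$.*

*Proof.* Fix $\lambda\in\Lambda$. Use $d$ contexts, all $2^d$ policies, and $\tau_s(x)=\varepsilon_x\gamma\lambda_s$, where the signs are independent and fair and
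$$\gamma=\tfrac14\min\big\{\sqrt{d/m}/\|\lambda\|_2,\ 1/\|\lambda\|_\infty\big\}.$$
One policy is optimal at every source. Flipping one sign changes the law of the data by at most $3m\gamma^2\|\lambda\|_2^2/d\le3/16$ in KL divergence. Each wrong sign costs $\gamma\|\lambda\|_2^2/d$ under $\lambda$. Pinsker's inequality gives $\mathcal E(\Lambda)\gtrsim\gamma\|\lambda\|_2^2$. Choose $\lambda$ of maximal skewness, or uniform on $\lceil k/S\rceil$ sources. ∎

From now on, let
$$q=\lceil L\rceil,\qquad M=\sqrt{q/m}/100.$$
Two probability measures on $[-M,M]$ are *matched* if their first $q$ moments agree.

**Lemma 6.** *Let $\mu,\nu$ be matched and $|z|\le M$. Draw $\xi$ from either measure, and then draw at most $m$ independent signs with mean $z+\xi$. The two laws of the signs are within total variation distance $(d/k)^3/10$.*

*Proof.* It suffices to consider $m$ signs. Their density relative to fair signs is $\sum_{I\subseteq[m]}\mathbb E(z+\xi)^{|I|}\prod_{i\in I}w_i$. By Parseval's identity, the squared distance is at most
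$$\sum_{j=q+1}^m\binom mj(2M)^{2j}\le\sum_{j=q+1}^me^{-6j}.$$
This sum is empty if $q=m$. Otherwise $e^{-q}\le d/k$, and the distance is at most $2e^{-3(q+1)}\le(d/k)^3/10$. ∎

The next lemma extends agreement of a few moments to agreement of $q$ moments by adding a small measure.

**Lemma 7 (Padding).** *Let $B>0$, and let $\nu_0$ be a signed measure on $[-a,a]$ that annihilates polynomials of degree less than $N$, where $N\ge1$. In either case below, if $\beta\le1/32$, there is a signed measure $\sigma$ with the same moments of orders $0,\dots,q$ as $\nu_0$ and the stated properties.*

*(a) With $\beta=qa/(NB)$: $\sigma$ lives on $[-B,B]$, and $\int(1+q^2x^2/B^2)\,d|\sigma|\le\|\nu_0\|(C\beta)^N$.*

*(b) With $\beta=q^2a/(N^2B)$: $\sigma$ lives on $[-B,0]$, and $\int(1+q^2|x|/B)\,d|\sigma|\le\|\nu_0\|(C\beta)^N$.*

*Proof.* If $N>q$, take $\sigma=0$. Otherwise define, in the two cases respectively,
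$$x(y)=B\sin(y/q),\qquad\phi_\omega(x)=\exp\big(i\omega q\arcsin(x/B)\big),$$
$$x(y)=-B\sin^2(y/2q),\qquad\phi_\omega(x)=\cos\big(2\omega q\arcsin\sqrt{-x/B}\big).$$
These functions $\phi_\omega$ are holomorphic on the discs of radii $NB/(2q)$ and $B(N/4q)^2$. For complex $|\omega|\le3$, they are bounded there by $e^{3N}$, because $|\arcsin z|\le2|z|$ for $|z|\le1$.

Let $g(\omega)=\int\phi_\omega\,d\nu_0$. Taylor terms of degree below $N$ integrate to zero, so Cauchy's estimate gives $|g(\omega)|\le2\|\nu_0\|e^{3N}(16\beta)^N$. A second application, in $\omega$, bounds the first four derivatives of $g$ on $[-2,2]$ by a constant times the same quantity.

Fix an even smooth cutoff $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Since $g(-\omega)=\overline{g(\omega)}$ on $\mathbb R$, there is a real function $\varsigma$ with $\int e^{i\omega y}\varsigma(y)\,dy=\chi(\omega)g(\omega)$. Integration by parts gives
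$$|\varsigma(y)|\le\|\nu_0\|(C\beta)^N/(1+y^4).$$
Let $\sigma$ be the image of $\varsigma(y)\,dy$ under $x(y)$. Both weights in the statement are at most $1+y^2$, which proves the integral bounds.

For a polynomial $P$ of degree at most $q$, write $P(x(y))=\sum_{|j|\le q}c_je^{ijy/q}$. Then $P=\sum_jc_j\phi_{j/q}$ on $[-a,a]$. In case (b), this uses $c_j=c_{-j}$ and analytic continuation. Hence $\int P\,d\sigma=\sum_jc_jg(j/q)=\int P\,d\nu_0$. ∎

### D.2 Proofs of Theorems 2 and 3(b)

Put $S_0=1000$ and $S_1=S_0^2$.

**Proposition 2.** *Let $S_0\le S'\le k/d$, $0<t\le1$ and $0<a\le M$. Suppose that $\Lambda\supseteq(1-t)\mathcal C_{S_0}+t\mathcal C_{S'}$, and that matched measures $\mu,\nu$ satisfy*
$$\mu(\{a\})\ge S_0/S',\qquad\mathfrak s\Big(\int(x-a)_+^2\,d\mu+\int x_+^2\,d\nu\Big)\le(ta/8)^2.\tag{8}$$
*Then $\mathcal E(\Lambda)\gtrsim ta$.*

*Proof.* **Construction.** Replace $\mu$ and $\nu$ by their averages with $\delta_0$. Form $d'=\lfloor d/2\rfloor$ groups, each consisting of three blocks of $g=\lfloor k/(3d')\rfloor$ sources. Then $S'/3\le k/(6d')\le g\le k/d$. Leftover sources have zero effects.

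Each group has its own three contexts. A policy treats exactly one context in each group, so $|\Pi|=3^{d'}\le2^d$. The effects in a group are as follows.

| | Block 1 | Block 2 | Block 3 |
|---|---|---|---|
| Context 1 | $a$ | $0$ | $0$ |
| Context 2 | $0$ | $a$ | $0$ |
| Context 3 | $a+\xi_s$ | $a+\xi_s$ | $-2a$ |

Each group has an independent uniform label $\iota\in\{1,2\}$. The $\xi_s$ are independent, with law $\mu$ in block $\iota$ and law $\nu$ in block $3-\iota$. We multiply all values by $3$ to remove the context probability.

**Bounding the benchmark.** Consider the policy that treats context $\iota$ in each group. A competitor gains at most $a+(\xi_s-a)_+$ in block $\iota$, at most $a+(\xi_s)_+$ in block $3-\iota$, and nothing elsewhere. The $\ell_2$ Lipschitz bound and (8) give
$$\mathbb E\min_\pi R(\pi)\le a+ta/8.$$

**Bounding the learner.** Call a group *rich* if block $\iota$ has at least $g/4$ sources with $\xi_s=0$ and at least $6g/S'$ sources with $\xi_s=a$. Both counts have mean at least $166$, and each threshold is at most half the mean. By Chebyshev's inequality, a group is rich with probability at least $0.95$. By Lemma 6, summed over $2g$ sources, the learner treats context $\iota$ with probability at most $0.55$.

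In each group, we choose a competitor and distribute weight $1/d'$, uniformly within each set named below.

- If the learner treats context 3, use context 1 and block 3. The gain is $2a$.
- If it treats context $3-\iota$ and the group is rich, use context 3. In block $\iota$, put a fraction $1-t$ of the weight on $\{\xi_s=0\}$ and a fraction $t$ on $\{\xi_s=a\}$. The gain is $a+ta$.
- Otherwise it treats a context $j\in\{1,2\}$. Use context $3-j$ and block $3-j$. The gain is $a$.

Since $6gd'\ge k$, the combined weights lie in $(1-t)\mathcal C_{S_0}+t\mathcal C_{S'}$. Therefore $\mathbb ER(\hat\pi)\ge a+0.4ta$. ∎

Let $S_1\le S\le k$ and $\ell=\min\{\log S,L\}$. We prove three bounds:

1. If $\Lambda\supseteq\mathcal C_S$, then $\mathcal E(\Lambda)\gtrsim\ell^2/\sqrt{mL^3}$.
2. $\mathcal E(\mathcal K_S)\gtrsim\ell/\sqrt{mL}$.
3. If $\mathcal C_S\subseteq\Lambda\subseteq\mathcal B_S$, then $\mathcal E(\Lambda)\gtrsim\ell/\sqrt{mL}$.

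If $k/d<S_1$, then $L$ is bounded and Lemma 5 gives all three. So assume $k/d\ge S_1$.

**One-sided pairs.** For real $N\in[1,q]$, put $a=M(N/2q)^2$. Take $\upsilon$ from Lemma 3 with $B=M$ and $j=q$. The measures $\delta_a+\upsilon_-$ and $\upsilon_+$ have the same mass, which is at most $e^N$. Normalizing them gives matched $\mu,\nu$ with $\mu(\{a\})\ge e^{-N}$. Both integrals in (8) vanish.

**Bound 1.** Use this pair in Proposition 2 with $t=1$, $S'=\min\{S,k/d\}$ and $N=\min\{\log(S'/S_0),q\}\asymp\ell$.

**Bound 2.** Use $N=\min\{\log(k/(dS_0)),q\}\asymp L$, $S'=S_0e^N$ and $t=\min\{1,(\log S)/(2N)\}$. By convexity, all weights in $(1-t)\mathcal C_{S_0}+t\mathcal C_{S'}$ have KL divergence at most $\log S_0+tN\le\log S$. Moreover, $ta\asymp\ell/\sqrt{mL}$.

**Bound 3.** If $\log S\ge L/10$, Bound 1 suffices. Otherwise $S\le k/d$, and $N=\lfloor\frac12\log(S/S_0)\rfloor$ lies in $[3,q]$. Put $a=\kappa NM/q$ for a small constant $\kappa$.

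Take $\upsilon$ from Lemma 3 with $B=a$ and $j=N-1$. Apply Lemma 7(a) to $\delta_a-\upsilon$ with $B=M$, obtaining
$$\int(1+q^2x^2/M^2)\,d|\sigma|\le(C\kappa)^N\le1.$$
The measures $\delta_a+\upsilon_-+\sigma_-$ and $\upsilon_++\sigma_+$ have a common mass in $[1,e^{2N}]$. Their normalizations $\mu,\nu$ are matched, and $\mu(\{a\})\ge S_0/S$.

Since $\mathfrak s\le S\le S_0e^{2N+2}$, the second expression in (8) is at most $(C'\kappa)^N\kappa^{-2}a^2$. Because $N\ge3$, a small universal $\kappa$ makes this at most $a^2/64$. Proposition 2 with $t=1$ and $S'=S$ proves Bound 3.

**Combining results.** It remains to replace $\ell$ by $\log S$ when $\log S>L$. If $L=m$, all three bounds are already of constant order. Otherwise $\log S\le L+\log_+(dS/k)$. Since $\log_+^jx\lesssim\sqrt x$ for $j=1,2$, the additional term is at most $C\sqrt{dS/n}$. Lemma 5 supplies this term and the skewness terms, truncated at $1$. With Appendix C and the bound $R\le1$, Theorems 2 and 3(b) follow. ∎

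### D.3 Proof of Theorem 4

Assume that $d\le\sqrt k$ and that $\Lambda$ is exchangeable with $r>0$. Put $\gamma=c_1r$ for a sufficiently small universal constant $c_1$.

**Proposition 3.** *Let $0<a\le\min\{M/2,1/\sqrt m\}$. Let $\varepsilon$ be a fair sign, and let $\xi,\xi'$ have matched laws, with $\xi'$ independent of $(\varepsilon,\xi)$. Suppose that both errors $\Delta\in\{\xi-a\varepsilon,\ \xi'\}$ satisfy*
$$\mathbb E|\Delta|\le\gamma a,\qquad\mathfrak s\,\mathbb E(\Delta-\gamma a)_+^2\le(\gamma a)^2.\tag{9}$$
*Then $\mathcal E(\Lambda)\gtrsim ra$.*

*Proof.* If $\sqrt{\mathfrak s/k}>\gamma$, Lemma 5 gives $\mathcal E(\Lambda)\gtrsim r/\sqrt m\ge ra$. So assume $\sqrt{\mathfrak s/k}\le\gamma$.

**Construction.** Give each source an independent copy of $(\varepsilon,\xi,\xi')$ and an independent $\zeta_s\sim\operatorname{Unif}[-1,1]$. We use the same letters for the resulting vectors, and reveal $\zeta$ to the learner.

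There are four contexts, and policy $\pi_j$ treats only context $j$. Under the first hypothesis, the four effects are
$$a\zeta,\qquad-a\zeta,\qquad2a\zeta+\xi,\qquad-2a\zeta+\xi'.$$
Under the second, $\xi$ and $\xi'$ are swapped. Conditioning on $\zeta$ and the contexts, Lemma 6 bounds the total variation distance by $2k(d/k)^3/10\le0.1$. We multiply all values by $4$.

**Comparing expectations.** Let $w=\mathbb Eh(\zeta)$. We have $\mathbb ET_j(\zeta)=(k-j)/(k+1)$ and $\frac12\|\lambda-\bar n\|_1\le\sum_j\alpha_j(\lambda)(1-j/k)$. Hence (4) gives $w\ge r/2$. Moreover,
$$\mathbb Eh(\zeta+\varepsilon)=2w,\qquad\mathbb Eh\big(\pm(4\zeta+\varepsilon)\big)\ge4w,\qquad\mathbb Eh(3\zeta+\varepsilon)\ge\tfrac{10}3w.\tag{10}$$
The first relation holds because $\zeta+\varepsilon$ has the law of $2\zeta$. The second is Jensen's inequality.

For the third, both $3\zeta_s+\varepsilon_s$ and $\frac{10}3\zeta_s$ are symmetric, and for $t\ge0$,
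$$\mathbb E(3\zeta_s+\varepsilon_s-t)_+=\frac{(4-t)_+^2+(2-t)_+^2}{24}\ \ge\ \frac3{40}\Big(\frac{10}3-t\Big)_+^2=\mathbb E\Big(\frac{10}3\zeta_s-t\Big)_+.$$
Indeed, the difference is $t^2/120$ on $[0,2]$, and $4-t\ge\frac32(\frac{10}3-t)$ for $t\ge2$. So the first variable dominates the second in convex order. Apply this one coordinate at a time.

**Comparing regrets.** Under the first hypothesis,
$$R(\pi_1)=\max\{0,\ h(-2a\zeta),\ h(a\zeta+\xi),\ h(-3a\zeta+\xi')\},$$
$$R(\pi_2)\ge h(3a\zeta+\xi),\quad R(\pi_3)\ge h(-4a\zeta-\xi+\xi'),\quad R(\pi_4)\ge h(4a\zeta+\xi-\xi').$$
We replace $(\xi,\xi')$ by $(a\varepsilon,0)$ and bound the resulting errors.

For $R(\pi_1)$, use $h(x+\Delta)\le h(x)+h(\Delta_+)$. By (9), $\mathbb Eh(\Delta_+)\le2\gamma a$.

For the three lower bounds, keep a weight vector $\lambda$ that maximizes the unperturbed expression. It depends only on $(\zeta,\varepsilon)$, and $\mathbb E[|\Delta_s|\mid\zeta,\varepsilon]\le2\gamma a$. Each error therefore costs at most $\langle\lambda,|\Delta|\rangle$, whose mean is at most $2\gamma a$.

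By the convex Poincaré inequality, each unperturbed value of $h$ has standard deviation at most $Ca\sqrt{\mathfrak s/k}\le C\gamma a$. Combining these facts with (10),
$$\min_{j\ne1}R(\pi_j)-R(\pi_1)\ge aw/3-\mathrm{Err},\qquad\mathrm{Err}\ge0,\quad\mathbb E\,\mathrm{Err}\le C\gamma a.$$
By symmetry, the same holds for $\pi_2$ under the second hypothesis. Averaged over the two hypotheses, the learner misses the indicated policy with probability at least $0.45$. Its expected excess regret is at least $0.15aw-C\gamma a\gtrsim ra$. ∎

We construct the required variables in two ways. Both start from a variable $\xi_0$ and a signed measure $\sigma$ that has the same moments of orders $0,\dots,q$ as $\operatorname{Law}(a\varepsilon)-\operatorname{Law}(\xi_0)$.

The parts $\sigma_+$ and $\sigma_-$ have equal mass $p$. With probability $1/(1+p)$ set $\xi=a\varepsilon$, and otherwise draw $\xi$ from $\sigma_-/p$. Independently, with probability $1/(1+p)$ set $\xi'=\xi_0$, and otherwise draw $\xi'$ from $\sigma_+/p$. The first $q$ moments of $\xi$ and $\xi'$ then agree.

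**First term.** Let $\xi_0=0$ and $a=\kappa M/q^2$. Apply Lemma 7(b) to $\frac12(\delta_0+\delta_{2a})-\delta_a$, with $N=2$ and $B=M/2$, and translate by $-a$. This gives $\sigma$ on $[-M,-a]$ with
$$\int(a+|x|)\,d|\sigma|\le C\kappa a.$$
Both errors are nonpositive, so (9) holds for $\kappa=c\gamma$. Proposition 3 gives $\mathcal E(\Lambda)\gtrsim r^2/\sqrt{mL^3}$.

**Second term.** Let $a=\kappa M/q$, and let $\xi_0$ be the mean-zero variable with values $\gamma a/4$ and $-4a/\gamma$. Then $\mathbb E\xi_0^2=a^2$ and $\mathbb E|\xi_0|\le\gamma a/2$. Lemma 7(a), with $N=3$ and $B=M$, gives
$$\int(a^2+x^2)\,d|\sigma|\le C(M/q)^2(\kappa/\gamma)^3=Ca^2\kappa/\gamma^3.$$
Choose $\kappa=c\gamma^5/\mathfrak s$. The draws from $\sigma_\pm$ then contribute at most $(\gamma a)^2/(4\mathfrak s)$ to $\mathbb E\Delta^2$, and hence at most $\gamma a/2$ to $\mathbb E|\Delta|$. On all other draws, $\Delta\le\gamma a$. Thus (9) holds, and Proposition 3 gives $\mathcal E(\Lambda)\gtrsim r^6/(\mathfrak s\sqrt{mL})$. ∎

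## E ADDITIONAL DISCUSSION

### E.1 Limitations & Future Work

Our results are statistical. Algorithm 1 examines all policy pairs, and we do not give an oracle-efficient implementation. The constants are large. Reaching the floors requires $k/d$ to be exponential in $m$, and with fewer sources the gains are powers of $\log(k/d)$. The lower bounds show that this requirement cannot be avoided.

We assume known propensities and equal source sizes. Discarding data extends the upper bounds to sources with at least $m$ observations, but may lose sharpness. Finally, for exchangeable sets of unbounded skewness other than those treated above, Theorems 1 and 4 leave a gap.
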